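\documentclass{article}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Greedy Approximation By Aiming At A Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the error bound for greedy approximation by
Gaussians that supports Kargin's method of pricing high-dimensional options.
The proof measures the distance to a ball around the target function instead
of the distance to the function itself. The noise in the target then drops
out of the calculation, and the bound follows from a telescoping sum. The
theorem is obtained in full, with a smaller constant, and the argument is
compared to those of Kargin and of Barron, Cohen, Dahmen and DeVore.
\end{abstract}

\begin{quotation}
It is better to be vaguely right than exactly wrong.

Carveth Read ``Logic, Deductive and Inductive''
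\end{quotation}

\section{Introduction}

Relaxed greedy approximation\footnote{%
Analyzed by Jones (1992) and Barron (1993). See Lee, Bartlett and Williamson
(1996) for early work on targets outside the convex hull.} builds an
expansion one term at a time. If the target is a convex combination of
bounded basis functions, the error after $n$ steps is of order $1/\sqrt{n}$
in every dimension. In applications the target is only within some distance $%
\varepsilon $ of such a combination. Kargin (2005) states a bound for this
noisy case and uses it to support a lattice method for American options.

Noise complicates the analysis. The usual estimate for one step adds squared
errors, while noise adds to the error itself. A recursion that keeps track of
both is non-linear, and some work is needed to solve it.

Is this work necessary? It is not, if we change the quantity that we follow.
A step that comes as close as possible to the target also comes as close as
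possible to every ball centered at the target. So, without knowing it, the
algorithm is aiming at the ball of radius $\varepsilon $. This ball is convex
and contains an exact combination of the basis functions. These two facts
suffice to run the noiseless argument with the ball in place of the point.

The ingredients have a history. Averaging over the terms of an expansion is
Maurey's idea (see Pisier (1981)). Following the squared distance from a
running average to a convex set is the method of Blackwell (1956) in repeated
games.\footnote{%
In that setting Perchet (2013, Corollary 1.6) also replaces a set that cannot
be approached by a neighborhood that can.} The closest work is Theorem 2.4 of
Barron, Cohen, Dahmen and DeVore (2008). It gives inequality (\ref{main})
below for a slightly different algorithm, and its proof, the simplest we know
in the literature, carries over to Kargin's setting. The improved constant is
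therefore theirs. What this note contributes is the use of the ball, which
removes their non-linear recursion.

Section~2 sets up the problem, and Section~3 proves the theorem without
relying on any cited result. Section~4 allows for errors in the optimization.
Section~5 compares the proofs, and Section~6 concludes.

\section{Greedy Approximation and Noise}

We work in real $L^{2}$. The target is
\begin{equation}
f=h+u,\qquad h=\sum_{i=1}^{\infty }a_{i}\phi (\cdot \,;B_{i},C_{i}),
\end{equation}
where $\phi (\cdot \,;B,C)$ is the Gaussian with precision matrix $B$ and
center $C$. Kargin's assumptions are
\begin{equation}
\sum_{i}\left| a_{i}\right| =K<\infty ,\qquad \left\| \phi (\cdot
\,;B_{i},C_{i})\right\| =1,\qquad \left\| u\right\| \leq \varepsilon .
\label{assumptions}
\end{equation}

Let $\phi _{i}=\pm K\phi (\cdot \,;B_{i},C_{i})$, with the sign of $a_{i}$,
and let $p_{i}=\left| a_{i}\right| /K$.\footnote{%
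If $a_{i}=0$, take either sign. If $K=0$, then $h$ and all $\phi _{i}$
vanish, and any probability weights $p_{i}$ will do. The series in (\ref%
{moments}) converge absolutely, so inner products can be taken term by term.}
The weights $p_{i}$ sum to one, $\left\| \phi _{i}\right\| =K$, and $%
\sum_{i}p_{i}\phi _{i}=h$. Hence
\begin{equation}
\sum_{i}p_{i}(\phi _{i}-h)=0,\qquad \sigma ^{2}\equiv \sum_{i}p_{i}\left\|
\phi _{i}-h\right\| ^{2}=K^{2}-\left\| h\right\| ^{2}\leq K^{2}.
\label{moments}
\end{equation}

The algorithm starts from an arbitrary $f_{0}\in L^{2}$. Given $f_{n}$, it
takes for $f_{n+1}$ a combination $(1-\lambda )f_{n}+\lambda \phi _{i}$ that
attains
\begin{equation}
\inf_{\lambda \in \lbrack 0,1],\;i\geq 1}\left\| (1-\lambda )f_{n}+\lambda
\phi _{i}-f\right\| ^{2}.  \label{greedy}
\end{equation}
Like Kargin, we assume for now that the infimum is attained. Section~4
removes this assumption. The error is $\varepsilon _{n}=\left\|
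f_{n}-f\right\| $.

\section{Error Bound}

\begin{theorem}
\label{efficiency} For every $n\geq 1$,
\begin{equation}
\varepsilon _{n}\leq \varepsilon +\frac{\sigma }{\sqrt{n}}.  \label{main}
\end{equation}
In particular, for every $\alpha \in (0,1)$,
\begin{equation}
\varepsilon _{n}^{2}\leq \max \left\{ \frac{\left[ (K+1)/\alpha \right] ^{2}%
}{n},\frac{\varepsilon ^{2}}{(1-\alpha )^{2}}\right\} .  \label{kargin}
\end{equation}
\end{theorem}

Remark: Inequality (\ref{kargin}) is Kargin's Theorem 1. Squaring (\ref{main}%
) gives his two corollaries, with $K$ in place of $K+1$ and with no
requirement that $n$ be large:

\begin{corollary}
In the noiseless case, $\varepsilon _{n}^{2}\leq K^{2}/n$.
\end{corollary}

\begin{corollary}
For all $n\geq 1$, $\varepsilon _{n}^{2}\leq \varepsilon ^{2}+2K\varepsilon /%
\sqrt{n}+K^{2}/n$.
\end{corollary}

\textbf{Proof of Theorem}: Let $U$ be the closed ball with center $f$ and
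radius $\varepsilon $. It contains $h$. The distance from $y$ to $U$ is $%
d(y)=\max \{\left\| y-f\right\| -\varepsilon ,0\}$, so the greedy step
minimizes $d$ as well as the distance to $f$.

Fix $n\geq 0$ and let $g$ be the point of $U$ nearest to $f_{n}$. The step $%
\lambda =1/(n+1)$ is admissible, and $(ng+h)/(n+1)$ lies in $U$ by convexity.
Therefore, for every $i$,
\begin{equation}
d(f_{n+1})\leq d\left( \frac{nf_{n}+\phi _{i}}{n+1}\right) \leq \frac{\left\|
n(f_{n}-g)+(\phi _{i}-h)\right\| }{n+1}.  \label{step}
\end{equation}
Square and average with the weights $p_{i}$. By (\ref{moments}) the cross term
vanishes, and
\begin{equation}
(n+1)^{2}d(f_{n+1})^{2}\leq n^{2}d(f_{n})^{2}+\sigma ^{2}.  \label{telescope}
\end{equation}
Summing from $0$ to $n-1$ gives $n^{2}d(f_{n})^{2}\leq n\sigma ^{2}$, which is
(\ref{main}).

Finally, if $M$ is the larger of $(K+1)/(\alpha \sqrt{n})$ and $\varepsilon
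/(1-\alpha )$, then $\varepsilon +\sigma /\sqrt{n}\leq (1-\alpha )M+\alpha M=M$%
. This is (\ref{kargin}).

QED.

\medskip

The point of the proof is that $\varepsilon $ takes no part in the
calculation. It only fixes the radius of a ball that the algorithm never
needs to know. The Gaussian form of the basis functions plays no role either,
so the theorem holds for unit vectors in any real Hilbert space. It also
remains true if the search in (\ref{greedy}) runs over a larger set, for
instance over both signs of all normalized Gaussians multiplied by $K$.

\section{Inexact Optimization}

With infinitely many basis functions the infimum may not be attained, and a
numerical search will miss it in any case. The same proof covers this
situation.

\begin{theorem}
Let $\eta \geq 0$. Suppose that for each $n\geq 0$ the value $\left\|
f_{n+1}-f\right\| ^{2}$ exceeds the infimum (\ref{greedy}) by at most $\eta
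/(n+1)^{2}$. Then for every $n\geq 1$,
\begin{equation}
\varepsilon _{n}\leq \varepsilon +\sqrt{\frac{\sigma ^{2}+\eta }{n}}.
\end{equation}
In particular, (\ref{kargin}) holds whenever $\eta \leq 2K+1$.
\end{theorem}

\textbf{Proof}: As a function of $t=\left\| y-f\right\| ^{2}$, the quantity $%
d(y)^{2}=\max \{\sqrt{t}-\varepsilon ,0\}^{2}$ has slope between $0$ and $1$.
So the first inequality in (\ref{step}), once squared, holds with $\eta
/(n+1)^{2}$ added on the right. This replaces $\sigma ^{2}$ by $\sigma
^{2}+\eta $ in (\ref{telescope}), and we sum as before. If $\eta \leq 2K+1$,
then $\sigma ^{2}+\eta \leq (K+1)^{2}$, and the last step of the previous
proof applies unchanged.

QED.

\section{Comparison with Earlier Proofs}

Kargin selects a basis function by the Cauchy-Schwarz inequality, optimizes
the step length, and derives a recursion for $\varepsilon _{n}^{-2}$. He then
separates two cases according to the size of $\varepsilon _{n}$. In the arXiv
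version the argument also uses the estimate $\left\| \phi _{i}-f\right\| \leq
K+1$, which does not follow from (\ref{assumptions}). For example, let $%
f=9\psi _{1}-\psi _{2}$ with two distinct normalized Gaussians $\psi _{1}$
and $\psi _{2}$. Then $K=10$ and $\phi _{2}=-10\psi _{2}$. Since Gaussians are
positive,
\begin{equation}
\left\| \phi _{2}-f\right\| =9\left\| \psi _{1}+\psi _{2}\right\| \geq 9\sqrt{%
2}>11.
\end{equation}
The triangle inequality gives only $2K+\varepsilon $. Theorem \ref{efficiency}
shows that his statement is nevertheless correct.

Barron, Cohen, Dahmen and DeVore fix the weight of $f_{n-1}$ at $1-1/n$ and
leave the coefficient of the new basis function free. Our choice of step and
our averaging are the same as in their proof. They follow $\varepsilon _{n}$
itself, and their inequality (2.45) reads, in our notation,
\begin{equation}
\varepsilon _{n}^{2}\leq \left( \frac{n-1}{n}\,\varepsilon _{n-1}+\frac{%
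\varepsilon }{n}\right) ^{2}+\frac{\sigma ^{2}}{n^{2}}.  \label{bcdd}
\end{equation}
This recursion does not telescope as it stands, and a second stage of the
proof is devoted to it. The bound (\ref{main}) is supplied as an induction
hypothesis and substituted into (\ref{bcdd}). The square is expanded, the
term mixing $\varepsilon $ and $\sigma $ is estimated, and the result is
collected into a square again.

The proof in Section~3 has no second stage. Averaging leads directly to (\ref%
{telescope}), which contains no mixed term and produces the bound without our
having to know it in advance. For $\varepsilon =0$ the ball shrinks to a
point, and the proof becomes the familiar noiseless one (their Theorem 2.2).
The general case thus requires no more algebra than the noiseless case.

\section{Conclusion}

A greedy algorithm that aims at a function also aims at every ball around it.
Choosing the ball that just absorbs the noise reduces Kargin's theorem to one
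averaged inequality and a telescoping sum. The argument holds for any
starting point and tolerates inexact optimization. Like the original theorem,
it concerns the approximation error only. The error that comes from observing
the function on a finite grid is a separate problem.

\end{document}
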